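# A one-comparison proof of the convergence theorem for the generalized Foley–Sammon transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be real symmetric and $B$ positive definite, and let $\lambda_0$ be the maximum of $\mathrm{tr}(\Phi^TA\Phi)/\mathrm{tr}(\Phi^TB\Phi)$ over $n\times r$ matrices with orthonormal columns. Guo, Li, Yang, Shu and Wu proved that the ratio at a maximizer of $\mathrm{tr}(\Phi^T(A-\lambda B)\Phi)$ tends to $\lambda_0$ as $\lambda\to\lambda_0$, and they bounded the error. We prove this theorem from one comparison of two matrices, a comparison that is classical in fractional programming. The argument needs no preliminary lemma, no eigenvalue perturbation theory and no distinction of cases. The same line gives their optimality criterion and their bisection test. A short estimate of the denominator then gives their error bound, with the best constant depending only on $B$ and $r$. As a separate supplement, we show that the error at the leading eigenvectors of $A-\lambda B$ is $O(|\lambda-\lambda_0|^2)$ for fixed $A$ and $B$, even if the optimal subspace is not unique.

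*Keywords:* Feature extraction; Generalized Foley–Sammon transform; Trace ratio; Fractional programming; Error estimate

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $S_b,\ S_w,\ S_t$ | between-class, within-class and total scatter matrices |
| frame | real $n\times r$ matrix $\Phi$ with $\Phi^T\Phi=I$, where $1\le r\le n$ |
| $b(\Phi)$ | $\mathrm{tr}(\Phi^TB\Phi)$ |
| $\rho(\Phi)$ | $\mathrm{tr}(\Phi^TA\Phi)/b(\Phi)$ |
| $\lambda_0,\ \Phi_0$ | the maximum of $\rho$, and a frame attaining it |
| $\beta_1\ge\dots\ge\beta_n>0$ | eigenvalues of $B$ |
| $\Gamma,\ \Delta$ | sums of the $r$ largest and the $r$ smallest $\beta_i$ |
| $\kappa$ | $\Gamma/\Delta$ |

## 1. Introduction

Linear discriminant methods look for a few directions along which classes are far apart relative to their spread. Fisher (1936) chose one direction, and Foley and Sammon (1975) chose several orthogonal directions in succession. Guo et al. (2003) chose them all together, by maximizing a ratio of two traces, and called the result the generalized Foley–Sammon transform (GFST). They compute it by bisection on a parameter $\lambda$, with one eigenvalue problem per step.

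Their main result, Theorem 6 with its Corollary 2, says that a good parameter gives a good ratio. Its proof has several stages. The optimal ratio is characterized as a root of the parametric optimal value. That value is written as a sum of eigenvalues. Each eigenvalue is then controlled by Weyl's perturbation inequalities, separately for $\lambda>\lambda_0$ and $\lambda<\lambda_0$.

Later work has mostly studied the iteration of Wang et al. (2007), which replaces $\lambda$ by the ratio just found and so approaches $\lambda_0$ from below. Ngo et al. (2012) treat it as Newton's method for the parametric optimal value. Zhang et al. (2010) prove linear convergence with factor $1-1/\kappa$, and quadratic convergence under an eigenvalue gap. Zhang et al. (2013) prove superlinear convergence without the gap. See also Beck and Sharon (2022) and the overview in Ferrandi et al. (2024).

The closest earlier work is in fractional programming. The root characterization is due to Jagannathan (1966) and Dinkelbach (1967). Error estimates obtained by testing one problem on the maximizer of another go back at least to Schaible (1976) and Crouzeix et al. (1985). Inequality (5) below is of this kind, and the idea is theirs.

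This paper makes that comparison first, for an arbitrary real $\lambda$, and shows that nothing else is needed for convergence. The root characterization and the bisection test become consequences instead of prerequisites. Continuity, convexity and derivatives of the optimal value are never used. The resulting proof is shorter than the proofs for the trace ratio that we know. Measured against the general fractional programming argument, however, the gain is only the removal of these surrounding steps, and we claim no new principle.

Section 2 states the results to be proved. Section 3.1 contains the whole proof, Section 3.2 applies it to the algorithm, and Section 3.3 gives the supplementary second-order estimate. Section 4 shows that our constant is attained, and Section 5 concludes.

## 2. The generalized Foley–Sammon transform and its convergence theorem

The GFST is the map $x\mapsto\Phi^Tx$, where the frame $\Phi$ maximizes $J=\mathrm{tr}(\Phi^TS_b\Phi)/\mathrm{tr}(\Phi^TS_w\Phi)$. Here $S_b$ and $S_w$ are positive semidefinite and $S_t=S_b+S_w$. Putting $S_t$ in the denominator changes $J$ into $J/(1+J)$, read as $1$ when $J=\infty$, so the maximizers stay the same.

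From now on $A$ is any real symmetric matrix and $B$ is any real symmetric positive definite matrix, both of order $n$. The frames form a compact set on which $b>0$. Hence $\rho$ attains its maximum $\lambda_0$ at some frame $\Phi_0$. By the definition of $\rho$,

$$\mathrm{tr}\big(\Phi^T(A-\lambda B)\Phi\big)=b(\Phi)\,\big(\rho(\Phi)-\lambda\big).\tag{1}$$

**Definition 1.** For real $\lambda$, a frame is *$\lambda$-optimal* if it maximizes (1). The maximum is denoted by $F(\lambda)$.

Let $\Phi_\lambda$ be any $\lambda$-optimal frame. Theorem 6 and Corollary 2 of Guo et al. (2003) assert that

$$\lim_{\lambda\to\lambda_0}\rho(\Phi_\lambda)=\lambda_0,\tag{2}$$

$$|\rho(\Phi_\lambda)-\lambda_0|\le\Big(1+\frac{r\beta_1}{\Delta}\Big)|\lambda-\lambda_0|.\tag{3}$$

Their Theorems 2 and 3 give the optimality criterion and the sign of $F$. All these statements are proved below under the same hypotheses.

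## 3. Proof and solving method

### 3.1. Basic theorems

**Theorem 1.** *Let $A$ be symmetric and $B$ positive definite. For every real $\lambda$ and every $\lambda$-optimal frame $\Phi$,*

$$0\le\lambda_0-\rho(\Phi)\le\Big(\frac{b(\Phi_0)}{b(\Phi)}-1\Big)(\lambda-\lambda_0).\tag{4}$$

*In particular, (2) holds.*

**Proof.** The frame $\Phi$ is at least as good as $\Phi_0$ for (1), and $\Phi_0$ is at least as good as $\Phi$ for $\rho$. That is,

$$b(\Phi_0)(\lambda_0-\lambda)\ \le\ b(\Phi)\big(\rho(\Phi)-\lambda\big)\ \le\ b(\Phi)(\lambda_0-\lambda).\tag{5}$$

Subtract each member from the last one and divide by $b(\Phi)$ to get (4). Since $r\beta_n\le b\le r\beta_1$ on frames, the first factor on the right of (4) is bounded, and (2) follows. □

*Note:* This is the entire proof of the convergence theorem. Each of the two maximality hypotheses is used once, and the sign of $\lambda-\lambda_0$ plays no role.

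**Corollary 1.** *The number $F(\lambda)$ is positive, zero or negative according as $\lambda<\lambda_0$, $\lambda=\lambda_0$ or $\lambda>\lambda_0$. A frame $\Phi$ satisfies $\rho(\Phi)=\lambda=\lambda_0$ if and only if it is $\lambda$-optimal and $F(\lambda)=0$.*

**Proof.** The middle member of (5) is $F(\lambda)$, and both outer members have the sign of $\lambda_0-\lambda$. So $F(\lambda)=0$ means $\lambda=\lambda_0$. In that case a frame is $\lambda$-optimal exactly when (1) vanishes, that is, when $\rho(\Phi)=\lambda$. □

*Note:* These are Theorems 3 and 2 of Guo et al. (2003).

To express the constant through $\Delta$, and to compute $\lambda$-optimal frames, we use the principle of Fan (1949). We include its standard proof (compare Overton and Womersley, 1992).

**Theorem 2** (Fan). *Let $M$ be real symmetric, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. The maximum of $\mathrm{tr}(\Phi^TM\Phi)$ over frames is $\sigma_1+\dots+\sigma_r$, attained at $(u_1,\dots,u_r)$.*

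**Proof.** The numbers $w_i=\|\Phi^Tu_i\|^2$ lie in $[0,1]$ and have sum $r$, and $\mathrm{tr}(\Phi^TM\Phi)=\sum_i\sigma_iw_i$. Hence

$$\sum_{i\le r}\sigma_i-\mathrm{tr}(\Phi^TM\Phi)=\sum_{i\le r}(\sigma_i-\sigma_r)(1-w_i)+\sum_{i>r}(\sigma_r-\sigma_i)w_i.\tag{6}$$

Every term on the right is nonnegative, and all vanish at $(u_1,\dots,u_r)$. □

**Corollary 2.** *For every real $\lambda$ and every $\lambda$-optimal frame $\Phi$,*

$$0\le\lambda_0-\rho(\Phi)\le(\kappa-1)\,|\lambda-\lambda_0|.\tag{7}$$

**Proof.** Theorem 2 for $B$ and $-B$ gives $\Delta\le b\le\Gamma$. So $b(\Phi_0)/b(\Phi)$ lies in $[1/\kappa,\kappa]$, and its distance from $1$ is at most $\kappa-1$. Apply (4). □

*Note:* Since $\Gamma\le r\beta_1$, (7) implies (3), with the constant lowered by at least $2$. For $\lambda\le\lambda_0$ the same proof gives the factor $1-1/\kappa$ of Zhang et al. (2010).

### 3.2. The iterative algorithm

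We now verify the bisection procedure of Guo et al. (2003).

*Case 1: $S_t$ is nonsingular.* Take $A=S_b$ and $B=S_t$, so that $0\le\lambda_0\le1$. Start with the interval $[0,1]$. For $k=1,2,\dots$ do the following.

(1) Let $\lambda_k$ be the midpoint of the current interval. Compute the $r$ largest eigenvalues of $A-\lambda_kB$ and a frame $\Phi_k$ of corresponding eigenvectors.

(2) If these eigenvalues have sum zero, stop. If the sum is positive, keep the right half of the interval. If it is negative, keep the left half.

By Theorem 2, $\Phi_k$ is $\lambda_k$-optimal and the sum is $F(\lambda_k)$. By Corollary 1, the procedure stops only at an exact solution, and the interval always contains $\lambda_0$. Therefore $|\lambda_k-\lambda_0|\le2^{-k}$, and (7) gives

$$0\le\lambda_0-\rho(\Phi_k)\le(\kappa-1)\,2^{-k}.$$

*Case 2: $S_t$ is singular.* Guo et al. restrict the discriminant vectors to the range of $S_t$, which requires $r\le\mathrm{rank}\,S_t$. Let the columns of $P$ be an orthonormal basis of that range. The admissible frames are the matrices $P\Psi$ with $\Psi^T\Psi=I$, and $P^TS_tP$ is positive definite. So Case 1 applies with $A=P^TS_bP$ and $B=P^TS_tP$. The conclusion concerns the maximum over these admissible frames only.

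### 3.3. A second-order estimate

Nothing above depends on this subsection, which strengthens (2) in another direction. The method comes from eigenspace perturbation theory (Davis and Kahan, 1970). Reiß and Wahl (2020) use identity (6) in a similar way, to bound the error of principal component analysis without a spectral gap.

We cite one result, Weyl's inequality (Horn and Johnson, 2013, Section 4.3). For real symmetric $X$ and $E$, the $r$th largest eigenvalue of $X+E$ minus that of $X$ lies between the smallest and the largest eigenvalue of $E$.

Let $C=A-\lambda_0B$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Their first $r$ have sum zero, by Corollary 1 and Theorem 2. If all are equal, then $C=0$ and $\rho$ is constant. Otherwise put

$$g=\min\{|\sigma_i-\sigma_r|:\ \sigma_i\ne\sigma_r\}>0.$$

The case $\sigma_r=\sigma_{r+1}$ is allowed.

**Theorem 3.** *Let $A$ be symmetric, $B$ positive definite and $A\ne\lambda_0B$. For any real $\lambda$, let $\Phi$ consist of orthonormal eigenvectors for the $r$ largest eigenvalues of $A-\lambda B$. Then*

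$$\lambda_0-\rho(\Phi)\le\frac{n(\beta_1-\beta_n)^2}{g\,\Delta}\,(\lambda-\lambda_0)^2.$$

**Proof.** Put $\varepsilon=\lambda-\lambda_0$. Let $u_i$ be orthonormal eigenvectors of $C$ for the $\sigma_i$. Let $v_j$ be orthonormal eigenvectors of $C-\varepsilon B$ for its eigenvalues $\tau_1\ge\dots\ge\tau_n$, with $\Phi=(v_1,\dots,v_r)$.

Call $(i,j)$ *mixed* if exactly one of $i,j$ is at most $r$. In (6) with $M=C$ we have $w_i=\sum_{j\le r}(u_i^Tv_j)^2$ and $1-w_i=\sum_{j>r}(u_i^Tv_j)^2$. Together with (1), this gives

$$b(\Phi)\big(\lambda_0-\rho(\Phi)\big)=\sum_{(i,j)\ \mathrm{mixed}}|\sigma_i-\sigma_r|\,(u_i^Tv_j)^2.\tag{8}$$

By Weyl's inequality, $\tau_r=\sigma_r-\varepsilon s$ for some $s\in[\beta_n,\beta_1]$. The two eigenvalue equations then give

$$\big[(\sigma_i-\sigma_r)-(\tau_j-\tau_r)\big]\,u_i^Tv_j=\varepsilon\,u_i^T(B-sI)v_j.$$

For a mixed pair, $(\sigma_i-\sigma_r)(\tau_j-\tau_r)\le0$, so the bracket has absolute value at least $|\sigma_i-\sigma_r|$. This last number is either zero or at least $g$. Each term of (8) is therefore at most $\varepsilon^2\big(u_i^T(B-sI)v_j\big)^2/g$. Finally,

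$$\sum_{i,j}\big(u_i^T(B-sI)v_j\big)^2=\sum_i(\beta_i-s)^2\le n(\beta_1-\beta_n)^2,$$

and $b(\Phi)\ge\Delta$. □

*Note:* For fixed $A$ and $B$, the error in Section 3.2 is thus $O(4^{-k})$. The iteration $\lambda\leftarrow\rho(\Phi)$ converges, by the note after Corollary 2. Theorem 3 shows that its ratio values converge quadratically also when $\sigma_r=\sigma_{r+1}$, where Zhang et al. (2013) obtain superlinear convergence. The constant depends on $A$ through $g$, and nothing is asserted about convergence of the frames.

## 4. An extremal example

Fix any positive definite $B$ and any $r$. Put $A=B-cI$ with $0<c\le\beta_n$. This corresponds to $S_w=cI$ and $S_t=B$. Then

$$\rho(\Phi)=1-\frac{cr}{b(\Phi)},\qquad \lambda_0=1-\frac{cr}{\Gamma}.$$

At $\lambda=1$ we have $A-\lambda B=-cI$, so every frame is $\lambda$-optimal. For a frame with $b(\Phi)=\Delta$,

$$\lambda_0-\rho(\Phi)=\frac{cr}{\Delta}-\frac{cr}{\Gamma}=(\kappa-1)\,|\lambda-\lambda_0|.$$

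So no smaller constant depending only on $B$ and $r$ is possible in (7). For instance, with $B=\mathrm{diag}(4,3,1)$ and $r=2$, the exact constant is $3/4$, while (3) gives $3$.

## 5. Summary

For symmetric $A$ and positive definite $B$, the convergence theorem, the optimality criterion and the bisection test of the GFST all follow from the single line (5). Eigenvectors are needed only to compute the frames and to evaluate the error constant. The constant obtained, $\kappa-1$, is the best one that depends only on $B$ and $r$. If the constant may also depend on $A$, the error at the leading eigenvectors is of second order, whether or not the optimal subspace is unique.
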